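# Curvature in General Norms: The Minimax Regret with Gradient Feedback is $\Theta(T^{1/3})$

Claude

*Autonomous unpublished manuscript*

## Abstract

Strongly convex losses are a basic example of easy data in online learning. Whatever norm measures their curvature, a learner that sees the loss functions has regret $O(\log T)$. We determine what happens when the learner sees only gradients. For $H$-strongly convex, $G$-Lipschitz losses, the worst case over norms and domains of the minimax regret is $\Theta(G^2T^{1/3}/H)$. The upper bound is attained by an optimistic update whose regret scales with the cube root of the total squared prediction error. The lower bound holds for randomized learners with any local oracle, even when one loss is repeated in every round. Hence the dimension-free oracle complexity of strongly convex Lipschitz minimization over general norms is $\Theta((G^2/H\varepsilon)^{3/2})$, compared with $\Theta(G^2/H\varepsilon)$ in the Euclidean norm. We then give a martingale formula that determines, up to a factor of 8, the minimax regret with predictions and composite losses for every norm, domain, curvature sequence and sequence of error sets. We also obtain tight rates for all $\ell_p$ norms.

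## 1 Introduction

In Online Convex Optimization (OCO) a learner plays $T$ rounds on a convex set $\Omega\subseteq\mathbb R^n$. In round $t$ it commits to $x_t\in\Omega$ and is charged $f_t(x_t)$ for a convex loss $f_t$. Its performance is measured by the regret

$$R(T):=\sum_{t=1}^T f_t(x_t)-\inf_{x\in\Omega}\sum_{t=1}^T f_t(x).$$

Curvature makes this game much easier. Suppose the losses are $H$-strongly convex and $G$-Lipschitz with respect to some norm. Then Follow The Leader has regret at most $\frac{G^2}{2H}(1+\ln T)$, for every norm and in every dimension [15, Section 3.7]. However, it needs access to all past loss functions. In the Euclidean norm one subgradient $g_t$ per round gives the same guarantee [11], which is optimal [2]. Time-varying curvature $H_t$ is treated in [4], and matching lower bounds are given in [7].

A second kind of easy data is a sequence for which a good prediction $\tilde g_t$ of the next subgradient is available [19, 16]. Kamalaruban [14, Section 4] combines the two kinds and states, for a general norm and $H_t\le\gamma$, the bound

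$$R(T)\le 3\sum_{t=1}^T\frac{\|g_t-\tilde g_t\|_*^2}{H_{1:t}}+\frac\gamma4\|x^*-x_1\|^2. \tag{1}$$

The proof takes the Bregman divergence of $\|\cdot\|^2$ to be $\|x-y\|^2$, which is true only for inner product norms. This leaves open how much curvature in a general norm is worth to a learner that sees only gradients.

Existing non-Euclidean results assume more about the norm. The multistage methods of Juditsky and Nesterov [13] pay a factor given by a prox-function of the unit ball, which can grow with the dimension. Cutkosky and Orabona [8] obtain polylogarithmic regret in 2-uniformly convex spaces. For losses that are merely convex and Lipschitz, linearization costs nothing and the regret is governed by martingale type [21, 20]. For strongly convex losses in an arbitrary norm, the best dimension-free bounds we know of are $\Omega(\log T)$ and $O(\sqrt T)$.

We show that the answer is $T^{1/3}$. In particular, no first-order learner satisfies (1) in all norms. Our contributions are the following.

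- An optimistic update with regret $O\big((\sum_t\|g_t-\tilde g_t\|_*^2)^{1/3}\big)$ in every norm (Section 3).
- A matching $\Omega(T^{1/3})$ lower bound for a single repeated loss, which also settles the oracle complexity. For changing losses the bound persists with any fixed number of queries per round (Section 4).
- A formula for the minimax regret in each given geometry when sparsity, predictions, curvature and composite terms occur together (Section 5).

The formula shows that the best constant in a bound of type (1) is, up to a universal factor, the squared martingale cotype 2 constant of the norm. For $\ell_p$ norms, in the worst case over dimensions and domains, it gives these rates.

| Norm | $p=1$ | $1<p\le2$ | $2<p\le3$ | $3\le p\le\infty$ |
|---|---|---|---|---|
| Minimax regret | $T^{1/3}$ | $\log T$ | $T^{1-2/p}$ | $T^{1/3}$ |

Three proofs are deferred to the appendix.

## 2 Notation and Background

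We write $[n]=\{1,\dots,n\}$, $a_{1:t}=\sum_{s\le t}a_s$ and $a_+=\max\{a,0\}$. The set $\Omega$ is compact and convex, and has more than one point. Both $\Omega$ and the norm $\|\cdot\|$, with dual $\|\cdot\|_*$, are known to the learner. A function $f$ is $H$-strongly convex if for all $x,y$ and $\theta\in[0,1]$

$$f(\theta x+(1-\theta)y)\le\theta f(x)+(1-\theta)f(y)-\tfrac H2\theta(1-\theta)\|x-y\|^2.$$

This property is preserved by maxima. It implies $f(y)\ge f(x)+\langle g,y-x\rangle+\frac H2\|y-x\|^2$ for $g\in\partial f(x)$.

Let $\rho=\rho(\Omega)$ be the least Lipschitz constant of a 1-strongly convex function on $\Omega$. It is finite, since a multiple of $\|\cdot\|_2^2$ qualifies, and it is attained by the Arzelà–Ascoli theorem. Thus $H$-strongly convex, $G$-Lipschitz losses exist exactly when $\rho\le G/H$. A convex $\rho$-Lipschitz function has at each point a subgradient of dual norm at most $\rho$. Strong convexity then gives $\operatorname{diam}\Omega\le2\rho$.

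Round $t$ of the *general game* proceeds as follows.

1. The adversary announces a prediction $\tilde g_t$ and a continuous convex composite term $\Psi_t$.
2. The learner plays $x_t\in\Omega$.
3. The adversary chooses an $H_t$-strongly convex $f_t$ and reveals $H_t$, $f_t(x_t)$ and some $g_t\in\partial f_t(x_t)$.

Regret is computed with the losses $f_t+\Psi_t$. We put $e_t=\|g_t-\tilde g_t\|_*$ and $E_t=\sum_{s\le t}e_s^2$.

In the *plain game*, $\tilde g_t=0$, $\Psi_t=0$, $H_t=H$, each $f_t$ is $G$-Lipschitz and $\|g_t\|_*\le G$. Its minimax expected regret is denoted by $\mathcal R_T(\Omega)$. Rescaling the domain and the losses converts any pair $(G,H)$ into any other, with regret proportional to $G^2/H$.

All martingales live on finite probability spaces and have a deterministic starting point. Their increments are $\Delta_t=M_t-M_{t-1}$. For a 1-strongly convex $\psi$, summing the subgradient inequality gives

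$$\mathbb E\sum_{t=s}^T\|\Delta_t\|^2\le2\,\mathbb E[\psi(M_T)-\psi(M_{s-1})]. \tag{2}$$

Let $\kappa_t$ be the least constant such that every martingale in $\mathbb R^n$ satisfies $\mathbb E\sum_{s\le t}\|\Delta_s\|^2\le\kappa_t\,\mathbb E\|M_t-M_0\|^2$. Then $\kappa=\sup_t\kappa_t$ is the squared martingale cotype 2 constant. It equals 1 for the Euclidean norm, and so is finite for every norm on $\mathbb R^n$. The next proposition is a form of Pisier's renorming argument [18].

**Proposition 1.** *There is a 1-strongly convex $\psi_0$ on $\mathbb R^n$ with $0\le\psi_0(x)\le2\kappa\|x\|^2$.*

We also use Khintchine's inequality $\mathbb E|\xi_{1:m}|\ge\sqrt{m/3}$ for independent uniform signs $\xi_i$.

## 3 Adaptive and Optimistic Updates in General Norms

We use the optimistic update with proximal regularizers from [15, 16, 12]. Only the choice of regularizers is new.

> **Algorithm 1: Optimistic update with proximal regularizers**
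>
> For $t=1,\dots,T$:
> 1. Receive $\tilde g_t$ and $\Psi_t$.
> 2. Play $x_t\in\arg\min_{x\in\Omega}\ \langle g_{1:t-1}+\tilde g_t,x\rangle+\Psi_{1:t}(x)+r_{1:t-1}(x)$.
> 3. Observe $g_t$ and $H_t$.
> 4. Choose $\lambda_t\ge0$ and a continuous $\lambda_t$-strongly convex $r_t$ with $r_t\ge r_t(x_t)=0$.

The following lemma is the standard analysis of this update. We read $0/0$ as $0$.

**Lemma 2.** *The regret of Algorithm 1 against any $x^*\in\Omega$ is at most*

$$\sum_{t=1}^T\frac{e_t^2}{2\lambda_{1:t}}+\sum_{t=1}^T\Big(r_t(x^*)-\frac{H_t}2\|x^*-x_t\|^2\Big).$$

*Proof.* Let $F_t=\langle g_{1:t},\cdot\rangle+\Psi_{1:t}+r_{1:t}$. The point $x_t$ minimizes both $r_t$ and the objective in step 2. It therefore minimizes their sum $F_t-\langle g_t-\tilde g_t,\cdot\rangle$, which is $\lambda_{1:t}$-strongly convex. Hence for all $x\in\Omega$,

$$F_t(x)-F_t(x_t)\ge\langle g_t-\tilde g_t,x-x_t\rangle+\frac{\lambda_{1:t}}2\|x-x_t\|^2\ge-\frac{e_t^2}{2\lambda_{1:t}}.$$

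Also $F_t(x_t)\ge\min F_{t-1}+\langle g_t,x_t\rangle+\Psi_t(x_t)$. Telescoping gives

$$\sum_t\big(\langle g_t,x_t\rangle+\Psi_t(x_t)\big)\le F_T(x^*)+\sum_t\frac{e_t^2}{2\lambda_{1:t}}.$$

The claim follows from the strong convexity of each $f_t$. ∎

In a general norm, a Bregman divergence need not be bounded by a dimension-free multiple of the squared distance. But the existence of curved Lipschitz losses on $\Omega$ provides one that is bounded by a multiple of the distance, and this suffices to improve on $\sqrt T$.

Fix a 1-strongly convex, $\rho$-Lipschitz $\psi$ on $\Omega$, with subgradients $\|\psi'(y)\|_*\le\rho$. Let $\mathcal B_\psi(x,y)=\psi(x)-\psi(y)-\langle\psi'(y),x-y\rangle$.

**Theorem 3.** *Suppose $H_t\ge H>0$ and $e_t\le\gamma$ for all $t$. Run Algorithm 1 with $r_t=\lambda_t\mathcal B_\psi(\cdot,x_t)$ and $\lambda_{1:t}=aE_t^{2/3}$, where $a=(H/(8\rho^2\gamma^2))^{1/3}$. Then for every $T$,*

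$$R(T)\le\frac92\Big(\frac{\rho^2\gamma^2E_T}{H}\Big)^{1/3}.$$

*In particular, $\mathcal R_T(\Omega)\le\frac92\frac{G^2}{H}T^{1/3}$ for every norm and domain.*

*Proof.* Since $0\le\mathcal B_\psi(x,y)\le2\rho\|x-y\|$, we have

$$r_t(x^*)-\frac{H_t}2\|x^*-x_t\|^2\le\frac{2\rho^2\lambda_t^2}{H}\le\frac{2\rho^2a^2\gamma^2}{H}\frac{e_t^2}{E_t^{2/3}}=\frac1{4a}\frac{e_t^2}{E_t^{2/3}}.$$

The second inequality uses $\lambda_t\le ae_t^2/E_t^{1/3}$, which follows from $E_{t-1}^{2/3}\ge E_{t-1}/E_t^{1/3}$. Lemma 2 and comparison with an integral now give

$$R(T)\le\frac3{4a}\sum_t\frac{e_t^2}{E_t^{2/3}}\le\frac9{4a}E_T^{1/3}.$$

In the plain game, $\rho\le G/H$, $\gamma=G$ and $E_T\le G^2T$. ∎

A second choice of regularizers gives (1) with a constant that depends on the norm.

**Corollary 4.** *If $H_1>0$ and $r_t=\frac{H_t}{4\kappa}\psi_0(\cdot-x_t)$, then $R(T)\le2\kappa\sum_te_t^2/H_{1:t}$.*

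*Proof.* Here $\lambda_t=H_t/(4\kappa)$. By Proposition 1, the second sum in Lemma 2 is nonpositive. ∎

## 4 Lower Bounds with Curved Losses

In this section the losses are defined on all of $\mathbb R^n$, and Lipschitz constants refer to $\Omega$. A *local query* at $x\in\Omega$ returns the germ of the loss at $x$. This includes the value, the whole subdifferential and all derivatives that exist.

The constructions rest on a function that looks like $\|x\|_2^2$ until one moves in a hidden direction $v$. Along $v$ it is about as flat as strong convexity in $\ell_\infty$ allows.

**Lemma 5.** *Let $v\in\{-1,0,1\}^n$ have $k$ nonzero entries, and define*

$$D_v(x)=\|x\|_2^2-\frac{(\langle v,x\rangle-1)_+^2}{k+1}.$$

*Then $D_v$ is nonnegative and 1-strongly convex with respect to $\|\cdot\|_\infty$. Moreover, $D_v(v)\le3$ and $\|\nabla D_v(x)\|_1\le4\|x\|_1$.*

*Proof.* Write $\sigma=\langle v,x\rangle$. The quadratic form

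$$q(x)=\|x\|_2^2-\frac{\sigma^2}{k+1}=\min_{s\in\mathbb R}\big\{\|x-sv\|_2^2+s^2\big\}$$

is at least $\frac12\|x\|_\infty^2$, because $(x_i-sv_i)^2+s^2\ge x_i^2/2$ for every $i$. So $q$ is 1-strongly convex. The difference $D_v-q=(\sigma^2-(\sigma-1)_+^2)/(k+1)$ is convex and nonnegative, which proves the first claim. For $k\ge1$ we have $D_v(v)=(3k-1)/(k+1)$, and $D_0(0)=0$. The gradient bound follows from $|\sigma|\le\|x\|_1$ and $\|v\|_1=k$. ∎

A learner that knows one coordinate in the support of $v$ can read off all of $v$ with a single query. To prevent this, the next construction covers $D_v$ by a second function that gives away only one coordinate per query. We combine it with the piecewise linear function of Nemirovski and Yudin [17] and the randomized chain argument of [22, 6].

**Theorem 6.** *For all $G,H>0$ and $T\ge1$ there are a norm and a domain $\Omega$, in dimension $O(T^4)$, with the following property. For every randomized learner that makes local queries at $x_1,x_2,\dots$, there is an $H$-strongly convex, $G$-Lipschitz $f$ such that, with probability at least $1/2$,*

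$$\min_{t\le T}f(x_t)-\min_\Omega f\ge\frac{G^2}{400\,H\,T^{2/3}}.$$

*Hence the constant sequence $f_t=f$ forces expected regret at least $G^2T^{1/3}/(800H)$.*

*Proof.* Let $K=\lceil T^{1/3}\rceil$, $d=K^3$, $\delta=1/(15d)$ and $N=30d^3$. By rescaling, we may take $H=1$ and $G=10K^2$.

*The instance.* Index the coordinates by $(i,j)\in[d]\times[N]$, and call $i$ the layer. Group the layers into $K^2$ blocks of $K$ consecutive layers. Let $x^{(b)}$ be the part of $x$ in block $b$, and set

$$\|x\|=\Big(\sum_b\|x^{(b)}\|_\infty^2\Big)^{1/2},\qquad\Omega=\{x:\|x^{(b)}\|_1\le K\text{ for all }b\}.$$

Draw $J_1,\dots,J_d$ independently and uniformly from $[N]$. Write $y_i=x_{(i,J_i)}$ for the hidden coordinates of $x$, and let $x^*\in\Omega$ be the indicator vector of these coordinates.

For a block $b$, let $z_1,\dots,z_K$ be its hidden coordinates in order, and let $v=(x^*)^{(b)}$. Define

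$$\beta(z)=\sum_{i=1}^K(z_i-\delta)_+-\frac12-2K\min_{i\le K}(z_i+2i\delta),$$

$$\phi_b(x)=\max\big\{D_v(x^{(b)}),\ \|x^{(b)}\|_2^2+\beta(z)\big\}.$$

The loss is

$$f(x)=\sum_b\phi_b(x)-5K^2\min_{i\le d}(y_i+2i\delta).$$

*Curvature and Lipschitz constant.* The function $\beta$ is convex and $3K$-Lipschitz in $\ell_\infty$. By Lemma 5, $\phi_b$ is nonnegative, 1-strongly convex and $5K$-Lipschitz on $\Omega$, with respect to the $\ell_\infty$ norm of its block. So $\sum_b\phi_b$ is 1-strongly convex with respect to $\|\cdot\|$, and it is $5K^2$-Lipschitz by Cauchy–Schwarz. The last term of $f$ is convex and $5K^2$-Lipschitz.

*The gap.* At $x^*$ the first entry of each maximum is at most 3, and the second is at most $K+K-2K=0$. Hence $f(x^*)\le3K^2-5K^2=-2K^2$. If $|y_d|<\delta$, then $f(x)\ge-5K^2(2d+1)\delta\ge-K^2$. Every such point is therefore suboptimal by at least

$$K^2=\frac{G^2}{100K^2}\ge\frac{G^2}{400\,T^{2/3}}.$$

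*One coordinate per query.* For $0\le k<d$, consider the open set

$$U_k=\{x:|y_i|<\delta\text{ for all }i>k\}.$$

We claim that on $U_k$ the loss equals a function $f^{(k)}$ determined by $J_1,\dots,J_{k+1}$. There are four kinds of terms.

- For $i>k+1$ we have $y_i+2i\delta>y_{k+1}+2(k+1)\delta$. So the last minimum in $f$ can be restricted to $i\le k+1$.
- Blocks before the one containing layer $k+1$ involve only $J_1,\dots,J_k$.
- In later blocks $z_{1:K}<1$ and $\beta(z)<0$. So $\phi_b=\|x^{(b)}\|_2^2$.
- In the block containing layer $k+1$, the layers beyond $k+1$ contribute nothing to the sum in $\beta$ and do not attain its minimum. So $\beta$ involves only $J_1,\dots,J_{k+1}$. If $z_{1:K}\le1$, then $D_v(x^{(b)})=\|x^{(b)}\|_2^2$. If $z_{1:K}>1$, then
$$\beta(z)>\tfrac12-K\delta-2K(2K+1)\delta\ge\tfrac12-7K^2\delta>0.$$
In both cases $\phi_b=\|x^{(b)}\|_2^2+\max\{0,\beta(z)\}$.

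This proves the claim.

*The probability bound.* Fix the learner's random seed. Consider an auxiliary run in which query $t$ is answered using $f^{(t-1)}$, letting the learner act arbitrarily after inconsistent answers. In this run $x_t$ depends only on $J_1,\dots,J_{t-1}$. Markov's inequality, summed over the layers $i\ge t$, gives

$$\Pr(x_t\notin U_{t-1})\le\frac{\mathbb E\|x_t\|_1}{N\delta}\le\frac d{N\delta}=\frac1{2d}.$$

So with probability at least $1/2$ we have $x_t\in U_{t-1}$ for all $t\le T$. On this event the auxiliary and true runs coincide, by induction on $t$, and every $x_t$ has $|y_d|<\delta$. Averaging over the seed and then fixing the $J_i$ completes the proof. ∎

**Corollary 7.** *For $\varepsilon\le G^2/(10^4H)$, the number of local queries needed to minimize an $H$-strongly convex, $G$-Lipschitz function to expected error $\varepsilon$ is $\Theta\big((G^2/H\varepsilon)^{3/2}\big)$, in the worst case over norms and domains.*

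*Proof.* For the upper bound, average the iterates in Theorem 3. For the lower bound, treat the output as one more query in Theorem 6. ∎

When the losses change, additional queries do not help.

**Theorem 8.** *For all $G,H>0$ and $T,Q\ge1$ there is a domain in $(\mathbb R^n,\|\cdot\|_\infty)$, with $n=O(QT^{7/3})$, on which the following holds. Suppose a randomized learner makes $Q$ adaptive local queries to $f_t$ after playing $x_t$, and never queries earlier losses. Then its expected regret is at least $G^2T^{1/3}/(500H)$ on some fixed sequence of $H$-strongly convex, $G$-Lipschitz losses.*

## 5 Composite Losses and the Minimax Regret

We now fix the norm, the domain and the curvatures $H_1,\dots,H_T\ge0$, and study the general game.

To treat constraints on the prediction errors and adaptive bounds together, we charge the adversary a price $c_t(g_t-\tilde g_t)$, in the spirit of [10]. Each $c_t:\mathbb R^n\to[0,\infty]$ is lower semicontinuous, is finite somewhere and grows superlinearly. Thus the supremum $c_t^*(w)=\sup_\zeta\{\langle\zeta,w\rangle-c_t(\zeta)\}$ is finite and attained.

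Let $V$ be the minimax expected value of $R(T)-\sum_tc_t(g_t-\tilde g_t)$. Define

$$\mathcal M(b)=\sup_M\ \mathbb E\sum_{t=1}^T\Big(c_t^*(-\Delta_t)-bH_t\|M_T-M_{t-1}\|^2\Big),$$

where $M$ ranges over martingales with values in $\Omega$.

For the lower bound we would like to use the loss $\langle g_t,x\rangle+\frac{H_t}2\|x-x_t\|^2$, but it need not be strongly convex. The next lemma gives a strongly convex substitute that is comparable to it at the two points that enter the regret.

**Lemma 9.** *Let $\psi$ be 1-strongly convex and $L$-Lipschitz on $\Omega-\Omega$, with $\psi\ge\psi(0)=0$. For all $z,u\in\Omega$ there is a 1-strongly convex, $2L$-Lipschitz function $h_{z,u}$ on $\Omega$ such that*

$$h_{z,u}\ge h_{z,u}(z)=0\qquad\text{and}\qquad h_{z,u}(u)\le\|u-z\|^2.$$

*Proof.* Let $v=u-z$ and

$$h_{z,u}(x)=\min_{s\in[0,1]}\big\{2\psi(x-z-sv)+s^2\|v\|^2\big\}.$$

The argument of $\psi$ lies in $\Omega-\Omega$ because $z+sv\in\Omega$. Nonnegativity and the Lipschitz bound are immediate. The values at $z$ and $u$ follow by taking $s=0$ and $s=1$.

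Let $s,s'$ be optimal for $x,x'$. At the point $\theta x+(1-\theta)x'$, use the parameter $\theta s+(1-\theta)s'$. The convexity inequality then holds with slack at least

$$\theta(1-\theta)\big(\|x-x'-(s-s')v\|^2+\|(s-s')v\|^2\big)\ge\tfrac12\theta(1-\theta)\|x-x'\|^2.\qquad∎$$

Regret is usually related to martingales by minimax duality [1]. Here the curvature term is concave in the learner's move, so we use the fixed point argument behind Ky Fan's inequality [9].

**Theorem 10.** *We have $\mathcal M(4)\le V\le\mathcal M(1/2)$. The upper bound is achieved by a deterministic learner.*

*Proof of the upper bound.* Let $\zeta_t=g_t-\tilde g_t$ and

$$S_t(u)=\sum_{s\le t}\Big(\Psi_s(x_s)-\Psi_s(u)+\langle g_s,x_s-u\rangle-\frac{H_s}2\|x_s-u\|^2-c_s(\zeta_s)\Big).$$

We may assume all prices paid are finite. For a martingale $M=(M_t,\dots,M_T)$ in $\Omega$, with $M_t$ deterministic, put

$$P_t(M)=\mathbb E\sum_{s>t}\Big(c_s^*(-\Delta_s)-\frac{H_s}2\|M_T-M_{s-1}\|^2\Big),\qquad W_t=\sup_M\big\{\mathbb ES_t(M_T)+P_t(M)\big\}.$$

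Then $W_0=\mathcal M(1/2)$. By strong convexity, $W_T=\sup_uS_T(u)$ bounds the payoff. It suffices to find in each round an $x_t$ that ensures $W_t\le W_{t-1}$.

Let $\varphi=\Psi_t+\langle\tilde g_t,\cdot\rangle$, and define

$$\Gamma(x,M)=\varphi(x)-\varphi(M_t)+c_t^*(x-M_t)-\frac{H_t}2\mathbb E\|M_T-x\|^2+\mathbb ES_{t-1}(M_T)+P_t(M).$$

This function is continuous in $x$ and is known before $x_t$ is played. Jensen's inequality for $\varphi$ and the definition of $c_t^*$ give $W_t\le\sup_M\Gamma(x_t,M)$, whatever $g_t$ is.

Take martingales $M^1,\dots,M^m$ and a probability vector $\pi$, and let $\bar x=\sum_i\pi_iM^i_t$. Starting from $\bar x$ at time $t-1$ and following $M^i$ with probability $\pi_i$ gives a martingale admissible for $W_{t-1}$. Since $\varphi(\bar x)\le\sum_i\pi_i\varphi(M_t^i)$, we obtain

$$\sum_i\pi_i\Gamma(\bar x,M^i)\le W_{t-1}. \tag{3}$$

Suppose that every $x\in\Omega$ had some $M$ with $\Gamma(x,M)>W_{t-1}$. By compactness, finitely many martingales $M^1,\dots,M^m$ would suffice. Let $\pi(x)$ be the probability vector proportional to $(\Gamma(x,M^i)-W_{t-1})_+$. By Brouwer's theorem, the continuous map $x\mapsto\sum_i\pi_i(x)M^i_t$ has a fixed point in $\Omega$. At that point (3) fails. Hence a suitable $x_t$ exists.

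*Proof of the lower bound.* Fix a martingale $M$ in $\Omega$ with filtration $(\mathcal F_t)$. The adversary samples its whole path in advance and sets $u=M_T$. Let $\zeta_t$ be an $\mathcal F_t$-measurable maximizer in the definition of $c_t^*(-\Delta_t)$. The adversary plays

$$\tilde g_t=-\mathbb E[\zeta_t\mid\mathcal F_{t-1}],\qquad g_t=\tilde g_t+\zeta_t,$$

$$\Psi_t(x)=2H_t\|x-M_{t-1}\|^2,\qquad f_t(x)=\langle g_t,x\rangle+H_th_{x_t,u}(x).$$

Here $h$ comes from Lemma 9, with $\psi$ a large multiple of $\|\cdot\|_2^2$.

We have $g_t\in\partial f_t(x_t)$ and $f_t(x_t)=\langle g_t,x_t\rangle$. So, given the learner's seed, $x_t$ is $\mathcal F_{t-1}$-measurable. The regret against $u$ in round $t$ is at least

$$\begin{aligned}&\langle g_t,x_t-u\rangle-H_t\|u-x_t\|^2+2H_t\|x_t-M_{t-1}\|^2-2H_t\|u-M_{t-1}\|^2\\&\qquad\ge\langle g_t,x_t-u\rangle-4H_t\|u-M_{t-1}\|^2.\end{aligned}$$

Both $g_t$ and $\Delta_t$ have conditional mean zero given $\mathcal F_{t-1}$. Therefore

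$$\mathbb E\langle g_t,x_t-u\rangle=\mathbb E\langle g_t,-\Delta_t\rangle=\mathbb E\langle\zeta_t,-\Delta_t\rangle=\mathbb E[c_t^*(-\Delta_t)+c_t(\zeta_t)].$$

Summing over $t$ completes the proof. ∎

The first corollary covers arbitrary sets of possible prediction errors, such as sets of bounded sparse vectors.

**Corollary 11.** *Suppose $g_t-\tilde g_t$ is restricted to a known nonempty compact set $C_t$. Then the minimax regret of the general game lies between $\mathcal M/8$ and $\mathcal M$, where*

$$\mathcal M=\sup_M\ \mathbb E\sum_{t=1}^T\Big(\max_{\zeta\in C_t}\langle\zeta,-\Delta_t\rangle-\frac{H_t}2\|M_T-M_{t-1}\|^2\Big).$$

*Proof.* Let $c_t$ be $0$ on $C_t$ and $\infty$ elsewhere. Replacing $M$ by $M_0+\theta(M-M_0)$ multiplies the first terms by $\theta$ and the second terms by $\theta^2$. Taking $\theta=1/8$ gives $\mathcal M(4)\ge\mathcal M(1/2)/8$. ∎

Next we show that Corollary 4 is optimal for every norm.

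**Corollary 12.** *Let $\Omega$ have nonempty interior. Let $C^*$ be the infimum of the constants $C$ for which some learner in the general game guarantees $R(T)\le C\sum_te_t^2/H_{1:t}$, for all $T$ and all curvatures with $H_1>0$. Then $\kappa/16\le C^*\le2\kappa$.*

*Proof.* The upper bound is Corollary 4. For the lower bound take $H_1=1$, $H_t=0$ for $t>1$, and $c_t=C\|\cdot\|_*^2$. Then $\mathcal M(4)\le V\le0$, which says that

$$\frac1{4C}\,\mathbb E\sum_t\|\Delta_t\|^2\le4\,\mathbb E\|M_T-M_0\|^2$$

for every martingale in $\Omega$. Every martingale can be scaled and translated into $\Omega$, so $\kappa\le16C$. ∎

On symmetric domains the lower bound needs neither predictions nor composite terms. Define

$$\mathcal W_T(\Omega)=\sup_M\ \mathbb E\sum_{t=1}^T\Big(G\|\Delta_t\|-\frac H2\|M_T-M_{t-1}\|^2\Big).$$

Recall that the plain game is defined only when $G\ge H\rho$.

**Corollary 13.** *We always have $\mathcal R_T(\Omega)\le\mathcal W_T(\Omega)$. If $\Omega=-\Omega$ and $G\ge24H\rho$, then $\mathcal R_T(\Omega)\ge\mathcal W_T(\Omega)/128$.*

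*Proof.* The upper bound follows from Corollary 11. For the lower bound, let $\psi_1$ be 1-strongly convex and $\rho$-Lipschitz on $\Omega$. Then

$$\psi(x)=2\psi_1(x/2)+2\psi_1(-x/2)-4\psi_1(0)$$

satisfies the hypotheses of Lemma 9 with $L=2\rho$.

Use the adversary of Theorem 10 with this $\psi$, with errors restricted to $\|\zeta\|_*\le G/4$, and with $\Psi_t$ made part of the loss. Then $\|g_t\|_*\le G/2$. The term $Hh_{x_t,u}$ is $4H\rho$-Lipschitz. The term $\Psi_t$ is $8H\rho$-Lipschitz, since $\operatorname{diam}\Omega\le2\rho$. So the losses are legal in the plain game, and the feedback in round $t$ is still $\mathcal F_t$-measurable.

The expected regret is at least $\mathbb E\sum_t\big(\frac G4\|\Delta_t\|-4H\|M_T-M_{t-1}\|^2\big)$. Shrinking $M$ by $\theta=1/32$ gives the claim. ∎

Evaluating $\mathcal W_T$ gives the table in the introduction, together with its dependence on the dimension.

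**Corollary 14.** *Consider the $\ell_p$ norm on $\mathbb R^n$, with $n,T\ge2$. Let $k_t=\log_2n$ for $p=1$, $k_t=1$ for $1<p\le2$, and $k_t=\min\{t,n\}^{1-2/p}$ for $2<p\le\infty$. Up to factors depending only on $p$,*

$$\sup_{\Omega:\ H\rho(\Omega)\le G}\mathcal R_T(\Omega)\asymp\frac{G^2}H\sum_{t=1}^T\min\Big\{t^{-2/3},\frac{k_t}t\Big\}.$$

## 6 Discussion

For strongly convex losses, gradients can carry polynomially less information than the functions they come from. For a fixed norm the best constant in the logarithmic bound is of order $\kappa$. Uniformly over norms the best rate is $T^{1/3}$, and predictions replace $T$ by the total squared error.

Two questions remain. The learner in Theorem 10 is not efficient and knows the curvature sequence in advance, and it would be useful to match it with an explicit update that adapts to $H_t$. Also, Corollary 14 uses changing losses chosen after the learner's move. We do not know whether each of its rates can be forced by a single repeated loss, as happens for the mixed norm in Theorem 6.

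## References

[1] J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.

[2] J. Abernethy, P. Bartlett, A. Rakhlin and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.

[3] K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.

[4] P. Bartlett, E. Hazan and A. Rakhlin. Adaptive online gradient descent. NIPS, 2007.

[5] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[6] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[7] M. Charikar, C. Pabbaraju and A. Tewari. From non-convex to strongly convex: curvature-adaptive FTPL for online optimization. arXiv:2606.02948, 2026.

[8] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

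[9] K. Fan. A minimax inequality and applications. In *Inequalities III*, 1972.

[10] D. Foster, A. Rakhlin and K. Sridharan. Adaptive online learning. NIPS, 2015.

[11] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[12] P. Joulani, A. György and C. Szepesvári. A modular analysis of adaptive (non-)convex optimization: optimism, composite objectives, and variational bounds. arXiv:1709.02726, 2017.

[13] A. Juditsky and Y. Nesterov. Primal-dual subgradient methods for minimizing uniformly convex functions. arXiv:1401.1792, 2014.

[14] P. Kamalaruban. Improved optimistic mirror descent for sparsity and curvature. arXiv:1609.02383, 2016.

[15] H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *JMLR*, 2017.

[16] M. Mohri and S. Yang. Accelerating optimization via adaptive prediction. arXiv:1509.05760, 2015.

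[17] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 1975.

[19] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. COLT, 2013.

[20] N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. NIPS, 2011.

[21] K. Sridharan and A. Tewari. Convex games in Banach spaces. COLT, 2010.

[22] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.

## A Proofs

**Proof of Proposition 1.** Define

$$\psi_0(x)=\inf\Big\{2\kappa\,\mathbb E\|M_T\|^2-\frac12\,\mathbb E\sum_t\|\Delta_t\|^2\Big\},$$

where the infimum is over martingales of any length with $M_0=x$. The constant martingale gives the upper bound. Nonnegativity follows from the definition of $\kappa$ and from $\mathbb E\|M_T-M_0\|^2\le4\mathbb E\|M_T\|^2$.

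Starting at $\theta x+(1-\theta)y$, move to $x$ with probability $\theta$ and to $y$ otherwise. Then continue with nearly optimal martingales, padded to equal length. The first step has $\mathbb E\|\Delta_1\|^2=\theta(1-\theta)\|x-y\|^2$, which proves strong convexity. ∎

**Proof of Theorem 8.** Let $K$ be the largest odd integer with $K^3\le T$, so that $K\ge T^{1/3}/3$. By rescaling, take $H=1$ and $G=22K$. Index the coordinates by $[K]\times[N]$ with $N=88QK^6$. Let $\Omega$ be the $\ell_1$ ball of radius $K$.

Divide the first $K^3$ rounds into $K$ phases of length $K^2$. Draw independent uniform signs $\xi_t$ and independent uniform indices $J_i\in[N]$. Let $x^*$ have, at coordinate $(i,J_i)$, the majority of the signs in phase $i$, and let it vanish elsewhere. Write $x^*_{<i}$ and $x^*_{>i}$ for its restrictions to earlier and later layers. In phase $i$ use

$$f_t(x)=-14K\xi_t\,x_{(i,J_i)}+D_{x^*_{>i}}(x-x^*_{<i}).$$

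After round $K^3$ use $\|x-x^*\|_2^2$, which adds nonnegative regret against $x^*$. By Lemma 5, all these losses are 1-strongly convex and $22K$-Lipschitz.

Consider an auxiliary run in which queries are answered with $D_{x^*_{>i}}$ replaced by $\|\cdot\|_2^2$, while regret is still computed with $f_t$. In this run $\xi_t$ is independent of $(x_t,J_i)$. By Khintchine's inequality, the linear terms contribute expected regret at least $K\cdot14K\cdot K/\sqrt3\ge8K^3$ against $x^*$. The curved term is nonnegative at $x_t$ and is at most $3+1$ at $x^*$. So the expected regret over the first $K^3$ rounds is at least $4K^3$.

In the auxiliary run, a query $x$ in phase $i$ is independent of $J_{i+1},\dots,J_K$. By Markov's inequality, $\langle x^*_{>i},x\rangle\ge1$ has probability at most $K/N$. If this never happens, the auxiliary and true runs coincide. So they differ with probability at most $QK^4/N$.

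In either run, the regret over these rounds is at most $44K^5$ in absolute value. Hence the true expected regret is at least

$$4K^3-\frac{88QK^9}{N}=3K^3\ge\frac{G^2T^{1/3}}{484}.$$

Fixing the signs and indices gives a deterministic loss sequence. ∎

**Proof of Corollary 14.** Take $G=H=1$. We use two known facts.

- For $1<q\le2$, the function $\frac12\|x\|_q^2$ is $(q-1)$-strongly convex with respect to $\ell_q$ [3].
- For $2<p<\infty$ there is a constant $C_p$, independent of $n$ and $T$, such that every martingale satisfies $\mathbb E\big(\sum_t\|\Delta_t\|_p^p\big)^{2/p}\le C_p\,\mathbb E\|M_T-M_0\|_p^2$ [18].

In dimension at most $2^{m+1}$ we have $\|x\|_{1+1/m}\le\|x\|_1\le2\|x\|_{1+1/m}$. So by the first fact, $2m\|x\|_{1+1/m}^2$ is 1-strongly convex with respect to $\ell_1$ in such dimensions.

*Upper bound.* Let $M$ be a martingale in $\Omega$, held constant after time $T$. Put $b_s=\mathbb E\|M_T-M_{s-1}\|^2$. By (2) with $\rho\le1$, and by the definition of $\kappa_s$ with Jensen's inequality,

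$$\sum_{t=s}^{2s-1}\mathbb E\|\Delta_t\|^2\le w_s:=\min\{2\sqrt{b_s},\ \kappa_sb_s\}.$$

Each $t$ lies in $\lceil t/2\rceil$ of the intervals $[s,2s-1]$, all with $s\le t$. Cauchy–Schwarz then gives

$$\sum_t\mathbb E\|\Delta_t\|\le\sum_{s\le T}\frac2s\sum_{t=s}^{2s-1}\mathbb E\|\Delta_t\|\le\sum_{s\le T}2\sqrt{w_s/s}.$$

Maximizing $2\sqrt{w_s/s}-b_s/2$ over $b_s$ yields, for every norm,

$$\mathcal W_T(\Omega)\le\sum_{s\le T}\min\{3s^{-2/3},\ 2\kappa_s/s\}.$$

It remains to check that $\kappa_s=O_p(k_s)$. Apply (2) to $M-M_0$ with the following functions.

- For $p=1$, use $2m\|x\|_{1+1/m}^2$ with $m=\lfloor\log_2n\rfloor$. This gives $\kappa\le4m$.
- For $1<p\le2$, use $\|x\|_p^2/(2(p-1))$. This gives $\kappa\le1/(p-1)$.
- For $p>2$, use $\frac12\|x\|_2^2$. This gives $\kappa\le n^{1-2/p}$.

For $2<p<\infty$, the second fact and Hölder's inequality also give $\kappa_s\le C_ps^{1-2/p}$. For $p=\infty$, use the trivial bound $\kappa_s\le4s$.

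*Lower bound.* For each admissible integer $m\ge1$ we choose a number $k$, a coordinate subspace $Y$ and a martingale $Z$ in $Y$, driven by independent signs $\epsilon_1,\dots,\epsilon_m$.

- For $p=1$, admissible means $2^m\le n$, and $k=m$. Index the coordinates of $Y$ by $\{\pm1\}^m$. Let $P_i$ be the uniform probability vector on the strings beginning with $\epsilon_1,\dots,\epsilon_i$, and let $Z_i=P_i-P_0$.
- For $p>2$, admissible means $m\le n$, and $k=m^{1-2/p}$. Let $Y=\mathbb R^m$ and $Z_i=(\epsilon_1,\dots,\epsilon_i,0,\dots,0)$.
- For $1<p\le2$, use the last construction with $m=k=1$ only.

In each case $Z_0=0$ and $\|Z_m\|\le2\sqrt{m/k}$. The $i$th increment is $\epsilon_i$ times a unit vector determined by the earlier signs.

The functions $2m\|x\|_{1+1/m}^2$ (for $p=1$) and $\frac12\|x\|_2^2$ (otherwise) show that the ball of radius $r$ in $Y$ has $\rho\le4kr$. So Corollary 13 applies to the ball $\Omega$ of radius $1/(96k)$.

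We slow $Z$ down by majority votes, as in [5]. Let each $\epsilon_i$ be the majority of $9^j$ fresh signs $\xi_l$, and reveal these one at a time. If $d_l$ are the increments of the conditional expectation of $\epsilon_i$, then

$$\sum_l\mathbb E|d_l|\ge\sum_l\mathbb E[d_l\xi_l]=\mathbb E\Big|\sum_l\xi_l\Big|\ge\frac{3^j}{\sqrt3}.$$

The conditional expectations of $Z_m$ now form a martingale with $L_j=m9^j$ steps. Multiply it by $\theta k/(m3^j)$, where $\theta=10^{-3}$, and call the result piece $j$. This piece has $\mathbb E\sum_t\|\Delta_t\|\ge\theta k/\sqrt3$ and displacement at most $2\theta\sqrt{k/L_j}$.

Let $T_0=\max\{m,k^3\}$ and suppose $T\ge2T_0$. Concatenate independent pieces, in increasing order, for all $j\ge0$ with $T_0/9<L_j\le T/2$. Hold the martingale constant afterwards. The number of pieces is at least a constant times $\log(T/T_0)$, and their total length is at most $T$.

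From the start of piece $j$, the total displacement is at most $3\theta\sqrt{k/L_j}$. Since $L_j>k^3/9$, the martingale stays within $9\theta/k\le1/(96k)$ of the origin. During piece $j$ we also have $\|M_T-M_{t-1}\|\le6\theta\sqrt{k/L_j}$. Each piece therefore contributes at least

$$\frac{\theta k}{\sqrt3}-18\theta^2k\ge\frac{\theta k}2$$

to $\mathcal W_T(\Omega)$. Hence $\mathcal R_T(\Omega)\ge c\,k\log(T/T_0)$ for a universal constant $c>0$.

Finally, choose the largest admissible $m$ with $2T_0\le T$. The terms with $t\le16T_0$ in the claimed sum total $O_p(k)$. To see this, use the bound $t^{-2/3}$ when $T_0=k^3$. Otherwise $2<p<3$ and $T_0=m$, and we use $k_t/t\le t^{-2/p}$.

If $m+1$ is admissible, then $T<16T_0$ and no terms remain. If it is not, then $k_t\le2k$ and the remaining terms total $O(k\log(T/T_0))$. In both cases the lower bound matches the sum. ∎
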